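# A Random Algorithm that Amortizes Eigenvector Computations in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

Abstract— **We study feasible semidefinite programs whose $n$ variables range over a known convex body, on which the constraint matrix and the objective have norm at most one. The matrix is accessed through matrix-vector products, in exact arithmetic. A cutting-plane method reaches additive accuracy $\epsilon$ with $\tilde O(n)$ cuts, and finding each cut by the Lanczos method takes $\tilde O(n/\sqrt\epsilon)$ products in total. We show that these two costs need not multiply. For every fixed $\gamma>0$, a randomized algorithm uses $\tilde O(n)$ cuts and $\tilde O\big(n^\gamma(n+n^{3/4}/\sqrt\epsilon)\big)$ products. It needs no strict feasibility, eigenvalue gap, or low-rank assumption. The saving comes from a constraint selection mechanism that also applies to projection methods. We further prove that, for small $\epsilon$, every randomized algorithm needs $\Omega(\sqrt{n/\epsilon})$ products in the worst case. The exact exponent of $n$ remains open.**

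## I. Introduction

Semidefinite programming (SDP) is a basic tool in control design [1] and combinatorial optimization [2]. In many applications the $k\times k$ constraint matrix is too large to factor, although it can be applied to a vector cheaply. The number of such matrix-vector products then governs the cost of a solver.

Interior-point methods [3] depend only logarithmically on the accuracy $\epsilon$, but they use dense linear algebra. For $n\le k$ variables, the recent method of Song and Zhang [4] runs in time roughly $k^\omega+k^2n^{3/2}$, where $\omega$ is the matrix multiplication exponent. Methods based on matrix multiplicative weights [5]–[7] avoid factorizations, but they depend strongly on the accuracy. For example, the method of [7] uses $\tilde O(\epsilon^{-5/2})$ products when the variables lie in a simplex.

Cutting-plane methods [8], [9] lie between these two classes. They treat the matrix inequality as infinitely many linear inequalities and need only $\tilde O(n)$ of them. Each one is an approximate leading eigenvector, which the Lanczos method finds with $\tilde O(1/\sqrt\epsilon)$ products [10]. The total is $\tilde O(n/\sqrt\epsilon)$.

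It is natural to ask whether every constraint needs its own eigenvector computation. Yuan and Lamperski [11] proposed to carry approximate eigenvectors from one iteration to the next, updating them by Oja's rule [12] on a faster time scale. Their analysis is asymptotic and does not quantify a saving. There are two obstacles to doing so. The leading eigenvector can change completely after one cut. Moreover, the iterates depend on the random vectors being carried, so guarantees for Oja's rule against oblivious sequences [13] do not apply.

In this paper, we prove that reusing vectors gives a polynomial saving in the worst case. Under the normalization of Section II, and for every fixed $\gamma>0$, we obtain three results.

1. Any method driven by violated constraints can be supplied with $N\ge\sqrt n$ of them, or else with an $\epsilon$-feasible point, using $\tilde O\big(N^\gamma(N+n^{1/4}\sqrt{N/\epsilon})\big)$ products (Theorem 1). Separate Lanczos runs cost $\tilde O(N/\sqrt\epsilon)$.
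2. A feasible SDP can be solved to accuracy $\epsilon$ with $\tilde O\big(n^\gamma(n+n^{3/4}/\sqrt\epsilon)\big)$ products (Theorem 2). For $\epsilon\le n^{-1/2}$, this is the price of about $n^{3/4+\gamma}$ Lanczos runs. For larger $\epsilon$, it is $\tilde O(n^\gamma)$ products per cut.
3. For $n\ge3$ and small $\epsilon$, some instances require $\Omega(\sqrt{n/\epsilon})$ products (Theorem 3).

The first two results hold with high probability. We know of no earlier bound, polylogarithmic in $k$, in which $1/\sqrt\epsilon$ is multiplied by a sublinear power of $n$.

The main idea is that a point can be rejected much more cheaply than it can be accepted. Acceptance updates about $\sqrt n$ stored vectors, while rejection needs only a few random combinations of them. A recursion over time scales keeps the stored vectors reliable.

Several ingredients come from earlier work. The exponential potential is that of matrix multiplicative weights [5], and resolvent potentials appear in [14], [6]. Our sketch is the Hutch++ estimator [15], which [4] also uses for SDP. Lemma 1 is a weaker form of an inequality in [16]. The lower bound uses the Wishart conditioning argument of [17]. Related lower bounds for principal components and low-rank approximation are in [18], [19].

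Section II states the problem and explains the source of the saving. Section III gives the algorithm, and Section IV analyzes it. Section V proves the lower bound, and Section VI concludes.

### A. Notation

$\mathbf S^k$ denotes the symmetric $k\times k$ matrices, ordered by $\preceq$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. A Gaussian vector or matrix has independent standard normal entries. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $O_D$ when the constant may depend on $D$. The notation $\tilde O$ hides a polynomial in $\log(nkN/(\epsilon\delta))$, where $\delta$ is the failure probability. This polynomial may depend on $\gamma$.

## II. Problem Formulation and Motivation

We consider the problem

$$\min_{x\in\mathbf X}\ c^\top x\qquad \text{s.t.}\qquad M(x)=M_0+x_1M_1+\dots+x_nM_n\preceq0, \tag{1}$$

where $M_i\in\mathbf S^k$, and $\mathbf X\subset\mathbf R^n$ is a known compact convex set with nonempty interior. Linear inequalities can be included in $\mathbf X$, and linear equalities can be eliminated.

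**Normalization:** We assume throughout that $\|M(x)\|\le1$ and $|c^\top x|\le1$ for all $x\in\mathbf X$.

**Accuracy:** If (1) is feasible with optimal value $p^*$, an *$\epsilon$-solution* is a point $x\in\mathbf X$ with $M(x)\preceq\epsilon I$ and $c^\top x\le p^*+\epsilon$.

**Access:** A *product* returns $M(x)v$ for a chosen $x\in\mathbf X$ and $v\in\mathbf R^k$. A *cut* at $x$ is a vector $v$ with $v^\top M(x)v>0$. It gives the linear inequality $v^\top M(y)v\le0$, which holds at every feasible $y$ and fails at $x$. A *cut evaluation* returns its coefficients $(v^\top M_iv)_{i=0}^n$. Arithmetic is exact.

The following rough count motivates the algorithm. To resolve eigenvalues of size $\epsilon$, we must apply something like $e^{M/\epsilon}$. Split this operator into $K$ steps. Each step is approximated by a polynomial of degree about $1/\sqrt{K\epsilon}$. Suppose that each of $K$ accepted steps acts on $\sqrt n$ vectors, and each of $N$ rejected steps acts on a single vector. The cost is then

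$$\frac{K\sqrt n+N}{\sqrt{K\epsilon}},$$

which is of order $n^{1/4}\sqrt{N/\epsilon}$ when $K=N/\sqrt n$. The rest of the upper bound makes this count rigorous.

## III. A Random Algorithm

### A. The Selection Problem

An *outer method* is any procedure that holds a current point in $\mathbf X$ and changes it only after receiving a cut at that point. The new point may depend arbitrarily on the past, including our random choices. Cutting-plane and projection methods are examples.

Given a budget $N\ge\sqrt n$ and $\epsilon,\delta\in(0,1/2]$, our task is to deliver $N$ successive cuts or to return a point $\hat x\in\mathbf X$ with $M(\hat x)\preceq\epsilon I$. The point $\hat x$ will be an average of points visited by the outer method. None of those points needs to be $\epsilon$-feasible itself.

**Step-size Parameters:** Fix an integer $D\ge1$, the depth of the recursion. Set

$$B=\big\lceil (N/\sqrt n)^{1/D}\big\rceil,\qquad K=B^D,\qquad \theta=\frac1{2\log(3k)},\qquad L=\log\frac{2nkN}{\epsilon\delta}.$$

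Then $\theta\le1/2$ and $N/\sqrt n\le K\le2^DN/\sqrt n$. Level $\ell\in\{0,\dots,D\}$ has step size and tolerance

$$\tau_\ell=\frac{(\theta B)^{\ell-D}}{2\epsilon},\qquad \xi_\ell=\frac{(9B)^{\ell-D}}5. \tag{2}$$

Let $a_0=1+\tau_0$, and let $a_\ell=1+B\tau_{\ell-1}$ for $\ell\ge1$. Finally, set

$$\eta=\frac{\xi_0}{5a_0},\qquad s=\big\lceil C_DB\sqrt n\,L\big\rceil,\qquad m=\Big\lceil60\log\frac{2(N+K)}\delta\Big\rceil,$$

where $C_D$ is a sufficiently large constant depending only on $D$.

### B. Approximate Eigenvectors

Approximate eigenvectors are stored in *blocks*, which are matrices with $k$ rows. For $Y\preceq\frac12I$ and a block $U$, define

$$\phi(Y)=(I-Y)^{-1}-I,\qquad g(Y,U)=\operatorname{tr}\big(U^\top\phi(Y)U\big).$$

We call $g(Y,U)$ the *growth* of $U$ under $Y$. It is nonpositive when $Y\preceq0$. Since $\|\phi(Y)\|\le1$,

$$|g(Y,U)-g(Y,U')|\le2\|U-U'\|_F\quad\text{if }\|U\|_F,\|U'\|_F\le1. \tag{3}$$

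**Polynomial Filters:** On $[0,a]$, with $a\ge1$, the functions $e^{-t}$ and $1/(\frac12+t)$ have polynomial approximations with error $\beta\in(0,1)$ and degree $O(\sqrt a\log(2/\beta))$ [20]. Hence there are polynomials $p_\ell$ and $q_\ell$ of degree $O_D(L\sqrt{a_\ell})$ such that

$$\Big|p_\ell(z)-\frac1{1-z}\Big|\le\eta\ \text{ on }[-a_\ell,\tfrac12],\qquad |q_\ell(z)-e^{z/2}|\le\eta\ \text{ on }[-a_\ell,\log(3k)]. \tag{4}$$

We also use $h(z)=\mathsf T_j(1+2z/a_0)$, where $\mathsf T_j$ is the Chebyshev polynomial and $j$ is the least degree with $h(\frac12)^2>2ka_0$. The function $h$ satisfies $|h|\le1$ on $[-a_0,0]$ and is increasing on $[0,\infty)$. Since $\mathsf T_j(1+1/a)\ge\frac12(1+a^{-1/2})^j$, its degree is $O_D(L\sqrt{a_0})$.

**Sketching:** For $R\in\mathbf S^k$, define a block $\mathrm{Sketch}(R)$ as follows. If $k\le3s$, it is $R$ itself. Otherwise, draw independent Gaussian matrices $\Omega\in\mathbf R^{k\times2s}$ and $G\in\mathbf R^{k\times s}$. Let $Q$ be an orthonormal basis for the range of $R\Omega$, and set

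$$\mathrm{Sketch}(R)=\big[\,RQ,\ \ s^{-1/2}R(I-QQ^\top)G\,\big].$$

The block has at most $3s$ columns, and computing it applies $R$ to at most $5s$ vectors.

### C. Algorithm Overview

Algorithm 1 takes a level $\ell$ and a list $\mathcal U$ of blocks. We run $\mathrm{Select}(D,\emptyset)$, and halt early if the $N$-th cut is delivered.

**Algorithm 1** $\mathrm{Select}(\ell,\mathcal U)$

```
 1: if ℓ = 0 then
 2:     Let x be the current point of the outer method, and Y = τ_0 M(x)
 3:     For F = h(Y), and for F = p_0(Y)U with each U in 𝒰,
            form v = Fw for m fresh Gaussian vectors w
 4:     If some v has vᵀM(x)v > 0, deliver one such v and go to line 2
 5:     return x
 6: else
 7:     S_0 = 0
 8:     for i = 1, ..., B do
 9:         P_i = Sketch( q_ℓ(S_{i-1}) / (3√k) )
10:         𝒰_i = { p_ℓ(θ S_{i-1}) U / 3 : U in 𝒰 } ∪ { P_i / 2 }
11:         y_i = Select(ℓ-1, 𝒰_i)
12:         S_i = S_{i-1} + τ_{ℓ-1} M(y_i)
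13:     end for
14:     return (y_1 + ... + y_B) / B
15: end if
```

The matrices $F$ and $S_i$ are applied to vectors without being formed. Since $S_i=i\tau_{\ell-1}M\big((y_1+\dots+y_i)/i\big)$, applying $S_i$ costs one product.

A call is *valid* if $\|U\|_F\le1$ for all $U\in\mathcal U$. Its output $x$ is *good* if

$$\tau_\ell M(x)\preceq\tfrac12I\qquad\text{and}\qquad g(\tau_\ell M(x),U)\le\xi_\ell\quad\text{for all }U\in\mathcal U. \tag{5}$$

At level $D$, the first condition is $M(x)\preceq\epsilon I$.

The block created in line 9 enforces the first condition in (5). The other blocks in line 10 pass the second condition down to the next time scale. Each sketch has to be accurate at only one point, $y_i$, however many cuts are used to find it. Thus a union bound over $\mathbf X$ suffices, and no union bound over trajectories is needed.

## IV. Convergence

The proof rests on three lemmas. The first shows that any positive trace, however small, is detected by a single random vector with constant probability.

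**Lemma 1:** *If $A$ is symmetric with $\operatorname{tr}A>0$ and $w$ is Gaussian, then $P(w^\top Aw>0)\ge1/60$.*

*Proof:* Let $Z=w^\top Aw-\operatorname{tr}A$. Then $\mathbb EZ=0$, $\sigma^2:=\mathbb EZ^2=2\operatorname{tr}A^2$, and

$$\mathbb EZ^4=3\sigma^4+48\operatorname{tr}A^4\le15\sigma^4.$$

Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt{15}$. By the Cauchy–Schwarz inequality, $\frac12\mathbb E|Z|=\mathbb E\max\{Z,0\}\le\sigma\sqrt{P(Z>0)}$. Hence $P(Z>0)\ge1/60$. ∎

The second lemma shows that the sketch is accurate at all relevant points simultaneously.

**Lemma 2:** *Let $R\in\mathbf S^k$ with $\|R\|_F\le1$, and let $\tau$ be one of the step sizes in (2). With probability at least $1-\delta/(2DK)$, the block $P=\mathrm{Sketch}(R)$ satisfies $\|P\|_F\le2$ and*

$$|g(Y,P)-g(Y,R)|\le\frac1{9B}\quad\text{for all }Y\in\mathcal Y:=\{\tau M(x):x\in\mathbf X,\ \tau M(x)\preceq\tfrac12I\}.$$

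*Proof:* We may assume $k>3s$. Let $R_\perp=R(I-QQ^\top)$. By [21, Corollary 10.9], with target rank and oversampling both equal to $s$, with probability at least $1-6e^{-s}$,

$$\|R_\perp\|\lesssim\sigma_{s+1}(R)+\|R\|_F/\sqrt s\lesssim1/\sqrt s.$$

Here $\sigma_{s+1}$ is the $(s+1)$-st singular value. Fix such an $\Omega$.

For a fixed symmetric $\Phi$ with $\|\Phi\|\le1$, let $A=R_\perp^\top\Phi R_\perp$. Then $\|A\|\lesssim1/s$ and $\|A\|_F\lesssim1/\sqrt s$. Moreover,

$$\operatorname{tr}(P^\top\Phi P)-\operatorname{tr}(R\Phi R)=\tfrac1s\operatorname{tr}(G^\top AG)-\operatorname{tr}A. \tag{6}$$

The Hanson–Wright inequality [22] states that a Gaussian quadratic form with matrix $A'$ deviates from its mean by $O(\|A'\|_F\sqrt u+\|A'\|u)$, with probability at least $1-2e^{-u}$. Taking $A'=s^{-1}I_s\otimes A$ bounds the absolute value of (6) by $O(\sqrt u/s+u/s^2)$.

The set $\mathcal Y$ lies in a spectral-norm ball of radius $\tau$, in a space of dimension at most $n+1$. It therefore contains a $1/(360B)$-net with at most $(1+720B\tau)^{n+1}$ points. Apply the preceding bound to $\Phi=I$ and to $\Phi=\phi(Y')$ for every $Y'$ in the net. A value $u=O_D(nL)$ suffices for the union bound. For $C_D$ large, all these errors are at most $1/(18B)$, with the stated total probability. The case $\Phi=I$ gives $\|P\|_F\le2$.

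Finally, for $Y,Y'\in\mathcal Y$, the matrix

$$\phi(Y)-\phi(Y')=(I-Y)^{-1}(Y-Y')(I-Y')^{-1}$$

has norm at most $4\|Y-Y'\|$. Passing from the net to $\mathcal Y$ therefore adds at most $4(\|P\|_F^2+\|R\|_F^2)/(360B)\le1/(18B)$ to the error. ∎

The third lemma bounds the growth over a long step by the growth over short steps. It requires neither commutativity nor a lower bound on the matrices.

**Lemma 3:** *Suppose that $\theta S\preceq\frac12I$, $\theta(S+Y)\preceq\frac12I$, and $Y\preceq\frac12I$. Then, for every block $U$,*

$$g(\theta(S+Y),U)-g(\theta S,U)\le\theta\,g\big(Y,(I-\theta S)^{-1}U\big).$$

*Proof:* Let $A=I-\theta S$. Since $A\succeq\frac12I\succeq\theta I$, we have $A-\theta Y\succeq\theta(I-Y)\succ0$. The resolvent identity, applied twice, gives

$$\begin{aligned}(A-\theta Y)^{-1}-A^{-1}&=A^{-1}\big[\theta Y+\theta^2Y(A-\theta Y)^{-1}Y\big]A^{-1}\\&\preceq\theta A^{-1}\big[Y+Y(I-Y)^{-1}Y\big]A^{-1}\\&=\theta A^{-1}\phi(Y)A^{-1}.\end{aligned}$$

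Multiply by $U^\top$ and $U$, and take the trace. ∎

**Proposition 1:** *With probability at least $1-\delta$, every valid call that finishes returns a good point.*

*Proof:* We first exclude two kinds of failure.

Consider a pass through lines 2–4 in a valid call, at a point $x$ that is not good. If $\lambda_{\max}(Y)>\frac12$, then $F=h(Y)$ satisfies

$$\operatorname{tr}(F^\top YF)\ge\tfrac12h(\tfrac12)^2-ka_0>0.$$

Otherwise, $g(Y,U)>\xi_0$ for some $U\in\mathcal U$. For $z\in[-a_0,\frac12]$, (4) gives

$$zp_0(z)^2\ge\frac z{(1-z)^2}-5a_0\eta\ge\frac z{1-z}-\xi_0.$$

Thus $F=p_0(Y)U$ satisfies $\operatorname{tr}(F^\top YF)\ge g(Y,U)-\xi_0>0$.

In either case, Lemma 1 shows that, conditionally on the past, the pass finds no cut with probability at most $(59/60)^m$. Each pass delivers a cut or finishes one of at most $K$ calls at level zero. There are therefore at most $N+K$ passes, and such a failure occurs with probability at most $\delta/2$.

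At most $DK$ sketches are drawn. Applying Lemma 2 conditionally on the past, with $\tau=\tau_{\ell-1}$ at level $\ell$, shows that its conclusion holds for every sketch with $\|R\|_F\le1$, except with probability $\delta/2$.

Assume that neither failure occurs. Then the claim holds at level zero. Suppose it holds at level $\ell-1$, and consider a valid call at level $\ell$ that finishes. Write $Y_i=\tau_{\ell-1}M(y_i)$. We show by induction on $i$ that the first $i$ subcalls are valid and that

$$\operatorname{tr}e^{S_i}\le k(1+2i/B). \tag{7}$$

This holds for $i=0$. Assume it for $i-1$, and write $S=S_{i-1}$. Then $\operatorname{tr}e^S\le3k$, so the spectrum of $S$ lies in $[-a_\ell,\log(3k)]$ and $\theta S\preceq\frac12I$. By (4), in each of the pairs

$$\frac{q_\ell(S)}{3\sqrt k},\ \frac{e^{S/2}}{3\sqrt k}\qquad\text{and}\qquad\frac{p_\ell(\theta S)U}3,\ \frac{(I-\theta S)^{-1}U}3, \tag{8}$$

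both blocks have Frobenius norm at most one, and they differ by at most $\eta/3$ in that norm. Lemma 2 gives $\|P_i/2\|_F\le1$. Hence the $i$-th subcall is valid, and $y_i$ is good. In particular, $Y_i\preceq\frac12I$ and $g(Y_i,P_i)\le4\xi_{\ell-1}$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{S+Y_i}\le\operatorname{tr}(e^Se^{Y_i})$. Also $e^{Y_i}\preceq I+\phi(Y_i)$, because $e^z\le1/(1-z)$ for $z<1$. Using (3), the first pair in (8), and Lemma 2, we obtain

$$\operatorname{tr}e^{S_i}-\operatorname{tr}e^S\le g(Y_i,e^{S/2})\le9k\Big(\eta+\frac1{9B}+4\xi_{\ell-1}\Big)\le\frac{2k}B.$$

The last step uses $\eta\le\xi_{\ell-1}\le1/(45B)$. This proves (7).

The returned point $x$ satisfies $\tau_\ell M(x)=\theta S_B$. By (7), $\theta S_i\preceq\frac12I$ for all $i$, which gives the first condition in (5). For $U\in\mathcal U$, sum Lemma 3 over $i$, and use (3) with the second pair in (8):

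$$g(\theta S_B,U)\le\theta\sum_{i=1}^Bg\big(Y_i,(I-\theta S_{i-1})^{-1}U\big)\le9\theta B(\xi_{\ell-1}+\eta)\le9B\xi_{\ell-1}=\xi_\ell.$$

This is the second condition. ∎

We can now state the guarantee for the selection problem.

**Theorem 1:** *Assume $\|M(x)\|\le1$ on $\mathbf X$. Let $N\ge\sqrt n$ and $D\ge1$ be integers, and let $\epsilon,\delta\in(0,1/2]$. With any outer method, Algorithm 1 either delivers $N$ cuts or returns an average $\hat x$ of visited points. The probability that it returns $\hat x$ with $M(\hat x)\not\preceq\epsilon I$ is at most $\delta$. The number of products is always*

$$O_D\Big(N^{3/(2D)}L^{D/2+2}\big(N+n^{1/4}\sqrt{N/\epsilon}\,\big)\Big).$$

*Proof:* The call $\mathrm{Select}(D,\emptyset)$ is valid, so correctness follows from Proposition 1. It remains to count products. Let $\Lambda=N+n^{1/4}\sqrt{N/\epsilon}$. Every list contains at most $D$ blocks, each with at most $3s$ columns, and $\theta^{-1}\le2L$.

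At level zero there are $O_D(N)$ passes. Each applies polynomials of degree $O_D(L\sqrt{a_0})$ to $O_D(L)$ vectors. Since

$$\tau_0\le\frac{\theta^{-D}}{\epsilon K}\le\frac{\theta^{-D}\sqrt n}{\epsilon N},$$

this level uses $O_D(L^{D/2+2}\Lambda)$ products.

At level $\ell\ge1$, let $j=D-\ell+1$. The loop body runs at most $B^j\le K$ times in total. Each time, it applies polynomials of degree $O_D(L\sqrt{a_\ell})$ to $O_D(s)$ vectors. Since $\tau_{\ell-1}\le(\theta B)^{-j}/\epsilon$,

$$B^j\sqrt{a_\ell}\le K+\theta^{-D/2}\sqrt{BK/\epsilon}.$$

Now use $s=O_D(B\sqrt nL)$ and $K\le2^DN/\sqrt n$. The level uses $O_D(B^{3/2}L^{D/2+2}\Lambda)$ products. Summing over levels and using $B\le2N^{1/D}$ completes the proof. ∎

Taking a cutting-plane method as the outer method gives the main result.

**Theorem 2:** *Fix $\gamma>0$. Suppose that (1) is feasible and normalized as in Section II, and let $\epsilon,\delta\in(0,1/2]$. A randomized algorithm finds an $\epsilon$-solution with probability at least $1-\delta$, using $O(n\log^2(2/\epsilon))$ cut evaluations and*

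$$\tilde O\Big(n^\gamma\Big(n+\frac{n^{3/4}}{\sqrt\epsilon}\Big)\Big)$$

*products.*

*Proof:* For $t\in[-1,1]$, define

$$M^t(x)=\frac13\left(\begin{bmatrix}M(x)&0\\0&c^\top x-t\end{bmatrix}-\frac\epsilon4I\right).$$

This matrix has norm at most one on $\mathbf X$. If $t\ge p^*$ and $x^*$ is optimal, then $M^t\preceq0$ on the set $x^*+\frac\epsilon8(\mathbf X-x^*)$. That set has volume $(\epsilon/8)^n\operatorname{vol}(\mathbf X)$.

Apply Theorem 1 to $M^t$, with accuracy $\epsilon/12$, depth $D=\lceil2/\gamma\rceil$, and budget $N=\lceil3n\log(8/\epsilon)\rceil$. The outer method keeps the subset of $\mathbf X$ satisfying all inequalities received in this run, and its current point is the centroid of that subset.

By Grünbaum's theorem [23], a halfspace excluding the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. We have $(1-1/e)^N<(\epsilon/8)^n$. Thus, if $N$ cuts are delivered or the volume becomes zero, we stop and conclude that $t<p^*$. Otherwise the run returns a point which, barring failure, satisfies

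$$M(\hat x)\preceq\tfrac\epsilon2I,\qquad c^\top\hat x\le t+\tfrac\epsilon2.$$

Run this test at $t=1$, and then bisect $[-1,1]$ until the interval has length at most $\epsilon/2$. The lower endpoint is always at most $p^*$, and a returned point is available for the upper endpoint. The final such point is an $\epsilon$-solution. There are $O(\log(2/\epsilon))$ runs, and we divide $\delta$ equally among them. ∎

**Arithmetic and Storage:** Exact centroids are expensive, but they are not essential. If $\mathbf X$ is the unit ball or $[-1,1]^n$, the set in the preceding proof contains a ball of radius $\epsilon/8$. Vaidya's method [8] can then serve as the outer method, with $N=O(n\log(2n/\epsilon))$ and polynomially many operations in $n$ per cut.

Given the coefficients of the filters, Algorithm 1 adds $O(k)$ operations per product, $O(ks)$ per test vector, and $O(ks^2)$ per sketch. It stores $O_D(s)$ vectors. So, if the matrices $M_i$ have at most $z\ge n+k$ nonzero entries in total, the arithmetic cost for these two domains is

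$$\tilde O\Big(n^\gamma\big[z\big(n+n^{3/4}/\sqrt\epsilon\big)+kn^{3/2}\big]+\operatorname{poly}(n)\Big).$$

Theorem 1 also applies to a projection step like that of [11], over-relaxed as in [24].

**Corollary 1:** *Fix $\gamma>0$. Suppose that the feasible set of the normalized problem (1) contains a ball of known radius $\rho$, whose center $x^\circ$ is within distance $R_0$ of the initial point. On receiving a cut $v$, let $b=(v^\top M_iv)_{i=1}^n$ and update*

$$x\leftarrow\Pi_{\mathbf X}\Big[x-\mu\frac b{\|b\|}\Big],\qquad\mu=\frac{v^\top M(x)v}{\|b\|}+\rho,$$

*where $\Pi_{\mathbf X}$ is Euclidean projection. For any integer $N>\max\{\sqrt n,R_0^2/\rho^2\}$, Algorithm 1 returns $\hat x$ with $M(\hat x)\preceq\epsilon I$ with probability at least $1-\delta$. It uses $\tilde O\big(N^\gamma(N+n^{1/4}\sqrt{N/\epsilon})\big)$ products.*

*Proof:* The inequality given by $v$ fails at $x$ and holds at $x^\circ$, so $b\ne0$. It also holds at $x^\circ+\rho b/\|b\|$, so $b^\top(x-x^\circ)/\|b\|\ge\mu$. Each update therefore reduces $\|x-x^\circ\|^2$ by at least $\mu^2\ge\rho^2$. Fewer than $N$ cuts can be delivered, and Theorem 1 applies. ∎

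## V. A Lower Bound

This section shows that the work of about $\sqrt n$ Lanczos runs is unavoidable. The hard instance asks for a Schur complement of a random matrix. Symbols other than $n$, $k$, $\epsilon$, and the problem data are local to this section.

Let $\mathcal W(j,p)$ be the law of $\Gamma^\top\Gamma$, where $\Gamma\in\mathbf R^{p\times j}$ is Gaussian and $p\ge j$. We use the following facts about $A\sim\mathcal W(j,p)$. The bounds in (F1) and (F4) hold with any prescribed probability below one, with constants depending only on that probability.

- **(F1)** $\|A\|\lesssim p$. If $j\ge2$, then $\lambda_{\min}(A)\gtrsim(p-j+1)^2/p$ [21, Section 10 and Appendix A].
- **(F2)** If $p\ge j+2$, then $\mathbb E\operatorname{tr}A^{-1}=j/(p-j-1)$ [25, Section 3.2].
- **(F3)** If $[O,O_\perp]$ is a fixed orthogonal matrix and $O$ has $i$ columns, then $(O^\top A^{-1}O)^{-1}\sim\mathcal W(i,p-j+i)$, independently of $AO_\perp$ [25, Theorem 3.2.10].
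- **(F4)** A nonnegative polynomial $f$ of degree at most four in Gaussian variables satisfies $f\gtrsim\mathbb Ef$ [26].

Let $r\ge2$ and $d\ge2r$. Draw $W\sim\mathcal W(d,d+2r)$, let $E$ consist of the first $r$ columns of $I_d$, and set

$$S=(E^\top W^{-1}E)^{-1},\qquad\Psi=W^{-1}ES.$$

Then $E^\top\Psi=I$ and $\Psi^\top W\Psi=S$.

**Lemma 4:** *There is an absolute constant $C_0$ such that, with probability at least $0.99$,*

$$\frac{r^2}{C_0d}I\preceq W\preceq C_0dI,\qquad\frac r{C_0}I\preceq S\preceq C_0rI,\qquad\frac d{C_0}\le\|\Psi\|_F^2\le C_0d. \tag{9}$$

*Proof:* By (F3), $S\sim\mathcal W(r,3r)$, so the first two claims follow from (F1).

Write $W=\Gamma^\top\Gamma$ with $\Gamma=[\Gamma_1,\Gamma_2]$, where $\Gamma_1$ has $r$ columns. The upper block of $\Psi$ is $I$, and its lower block is $-\Gamma_2^\dagger\Gamma_1$. With $A=\Gamma_2^\top\Gamma_2$, this gives

$$\mathbb E\big[\|\Psi\|_F^2\mid\Gamma_2\big]=r+r\operatorname{tr}A^{-1}.$$

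By (F2), $\mathbb E\|\Psi\|_F^2\le d$, and Markov's inequality gives the upper bound.

By (F3), each $1/(A^{-1})_{ii}$ has mean $3r+1$. The Cauchy–Schwarz and Markov inequalities give

$$\operatorname{tr}A^{-1}\ge\frac{(d-r)^2}{\sum_i1/(A^{-1})_{ii}}\gtrsim\frac dr$$

with any prescribed probability. Applying (F4) conditionally on $\Gamma_2$ gives the lower bound. ∎

The next lemma shows that a small multiple of $d$ queries leaves $S$ uncertain.

**Lemma 5:** *There is an absolute constant $\alpha\in(0,1/2]$ with the following property. Suppose that $d\ge4r/\alpha$, and an adaptive algorithm makes at most $\alpha d/2$ queries $v\mapsto Wv$. Let $\mathcal F$ record its randomness, queries, and replies, together with $WE$ and suitable additional queries. Let $W'$ be a conditionally independent copy of $W$ given $\mathcal F$, with corresponding matrix $S'$. Then $\|S-S'\|_*\gtrsim r^2$ with probability at least $0.9$.*

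*Proof:* Query the columns of $E$ first. By orthogonalizing and adding queries, we may assume that there are exactly $m=\lfloor\alpha d\rfloor$ orthonormal queries. Collect them in $V$, and let $V_\perp$ be an $\mathcal F$-measurable orthonormal basis of their complement. Then

$$\tilde W:=(V_\perp^\top W^{-1}V_\perp)^{-1}\sim\mathcal W(d-m,d-m+2r),\quad\text{independently of }\mathcal F. \tag{10}$$

This follows by induction on the queries, as in [17]. At each stage, $\tilde W$ differs from $V_\perp^\top WV_\perp$ by a known matrix. A new query $V_\perp u$ therefore reveals exactly $\tilde Wu$, and (F3) gives the next stage.

Block inversion gives $W^{-1}=P+\Delta$, where

$$P=V(V^\top WV)^{-1}V^\top,\qquad\Delta=J\tilde W^{-1}J^\top,\qquad J=(I-PW)V_\perp.$$

The matrices $P$ and $J$ are determined by $\mathcal F$, and $J^\top J\succeq I$. Thus (F2) gives

$$\mathbb E\operatorname{tr}P\le\mathbb E\operatorname{tr}W^{-1}-\mathbb E\operatorname{tr}\tilde W^{-1}=\frac m{2r-1}.$$

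With probability at least $0.98$, both (9) and $\operatorname{tr}P\le100m/r$ hold. On this event,

$$\|PE\|_F^2\le\operatorname{tr}(P)\,\|E^\top PE\|\le\operatorname{tr}(P)\,\|S^{-1}\|\lesssim\frac{\alpha d}{r^2},$$

whereas $\|W^{-1}E\|_F^2=\|\Psi S^{-1}\|_F^2\gtrsim d/r^2$. For $\alpha$ small enough, it follows that $\|\Delta E\|_F^2\gtrsim d/r^2$.

Since $0\preceq\Delta\preceq W^{-1}$, we have $\Delta^2\preceq(C_0d/r^2)\Delta$. Hence $H=E^\top\Delta E$ satisfies $\operatorname{tr}H\gtrsim1$. Also $H\preceq S^{-1}\preceq(C_0/r)I$. Its $j$-th largest eigenvalue therefore satisfies $\lambda_j(H)\gtrsim1/r$, where $j=\lceil\kappa r\rceil$ and $\kappa\in(0,1]$ is an absolute constant.

Write the polar decomposition $J^\top E=O\Sigma^{1/2}$, where $O$ has $r$ orthonormal columns. By (10) and (F3),

$$H=\Sigma^{1/2}A^{-1}\Sigma^{1/2},\qquad A=(O^\top\tilde W^{-1}O)^{-1}\sim\mathcal W(r,3r),$$

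and $A$ is independent of $\mathcal F$. By (F1), $\lambda_{\min}(A)\gtrsim r$ with probability $0.99$. Hence $\lambda_j(\Sigma)\gtrsim1$ with probability at least $0.97$. This last event is determined by $\mathcal F$.

Condition on $\mathcal F$ in that event. Since $P$, $O$, and $\Sigma$ are the same for $W$ and $W'$,

$$S^{-1}-S'^{-1}=\Sigma^{1/2}(A^{-1}-A'^{-1})\Sigma^{1/2}.$$

Let $O_1$ contain the top $j$ eigenvectors of $\Sigma$. The matrix $A_1=(O_1^\top A^{-1}O_1)^{-1}$ and its counterpart $A_1'$ are independent with law $\mathcal W(j,2r+j)$. In particular,

$$\mathbb E\|A_1-A_1'\|_F^2=2(2r+j)j(j+1)\gtrsim r^3.$$

By (F1) and (F4), with conditional probability at least $0.99$,

$$\|S^{-1}-S'^{-1}\|_F\gtrsim\|A_1^{-1}-A_1'^{-1}\|_F\ge\frac{\|A_1-A_1'\|_F}{\|A_1\|\|A_1'\|}\gtrsim r^{-1/2}.$$

If (9) also holds for both $W$ and $W'$, then

$$\|S-S'\|_F=\|S(S'^{-1}-S^{-1})S'\|_F\gtrsim r^{3/2},\qquad\|S-S'\|\lesssim r.$$

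Thus $\|S-S'\|_*\ge\|S-S'\|_F^2/\|S-S'\|\gtrsim r^2$. The excluded events have total probability at most $0.03+0.01+0.02<0.1$. ∎

**Theorem 3:** *There are absolute constants $c_0,\epsilon_0>0$ such that, for every $n\ge3$ and $\epsilon\le\epsilon_0$, there is a family of feasible normalized problems (1), with $k=O(\sqrt{n/\epsilon})$, having the following property. Any randomized algorithm that finds an $\epsilon$-solution with probability at least $2/3$ on every member uses at least $c_0\sqrt{n/\epsilon}$ products and cut evaluations in the worst case. This holds even if all data except $M_0$ are known.*

*Proof:* Let $r$ be the largest integer with $r(r+1)/2\le n$. The variables are the entries of $Z\in\mathbf S^r$, together with unused variables in $[-1,1]$. Let $d=\lfloor\beta r/\sqrt\epsilon\rfloor$, for a small absolute constant $\beta$ chosen below. We then choose $\epsilon_0$ so that $d\ge4r/\alpha$. For each $W$ satisfying (9), consider

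$$\min_{\|Z\|\le C_0r}\ -\frac{\operatorname{tr}Z}{C_0r^2}\qquad\text{s.t.}\qquad\frac{EZE^\top-W}{2C_0d}\preceq0.$$

This problem is normalized. The point $Z=S$ is feasible, because $W^{-1/2}ESE^\top W^{-1/2}$ is an orthogonal projection. A product or cut evaluation at $v$ can be simulated from $Wv$.

Let $Z$ be an $\epsilon$-solution. Then $\operatorname{tr}Z\ge\operatorname{tr}S-C_0r^2\epsilon$. Multiplying the relaxed constraint by $\Psi^\top$ and $\Psi$ gives $Z\preceq S+F$, where $F=2C_0d\epsilon\,\Psi^\top\Psi$. Therefore

$$\|S-Z\|_*\le\operatorname{tr}(S+F-Z)+\operatorname{tr}F\le C_0r^2\epsilon+2\operatorname{tr}F\lesssim d^2\epsilon\le\beta^2r^2. \tag{11}$$

Suppose that an algorithm succeeds with at most $\alpha d/2$ queries. Run it on a random $W$, stopping it at this budget if (9) fails. Its output $Z$ is determined by $\mathcal F$ and satisfies (11) with probability at least $0.66$. By conditional independence and Jensen's inequality, (11) holds for both $S$ and $S'$ with probability at least $0.66^2>0.4$. In that case $\|S-S'\|_*\lesssim\beta^2r^2$.

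For $\beta$ small enough, this contradicts Lemma 5. Hence more than $\alpha d/2\gtrsim\sqrt{n/\epsilon}$ queries are needed. ∎

## VI. Conclusions and Future Work

We have given a constraint selection mechanism that shares eigenvector computations across the iterations of an SDP solver. For feasible normalized problems with $\epsilon\le n^{-1/2}$, it reduces the cost from about $n$ Lanczos runs to about $n^{3/4+\gamma}$. For small $\epsilon$, the work of about $\sqrt n$ runs is necessary.

Three questions remain. First, our upper and lower bounds do not match. The factor $n^{1/4}$ between them comes from carrying $\sqrt n$ vectors at every time scale, and fewer vectors may suffice at the faster scales. Second, the recursion costs a factor $n^\gamma$ and a power of a logarithm that grows as $\gamma$ decreases. It would be useful to remove these. Third, we have not studied rounding errors or practical performance.
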